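# How Far PAC-Bayes Risk Bounds Extend to Majority Votes of Abstaining Sample-Compressed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of Laviolette and Marchand (2007) for a majority vote of abstaining sample-compressed classifiers is never smaller than the abstention rate of the voters. We ask what can be guaranteed when this rate is unrestricted. For arbitrary posteriors, a simple example rules out any useful guarantee. We therefore study ensembles in which the learner chooses a message shared by all the voters, and each weight depends only on that message and on the voter's own compression sequence of at most $d$ examples. For these ensembles, we show that the effective sample size is $m/d$ instead of $m-d$. A message of $K\le 8m/d$ nats can make the out-of-sequence vote correct, and almost unanimous, on all $m$ training examples while the true risk is $\Omega(dK/m)$. Conversely, we prove a PAC-Bayes theorem, valid at every abstention rate, for the Gibbs classifier that draws voters until one answers. At risk level $\epsilon$, its leading term is of order $\sqrt{\epsilon\ln(e/\epsilon)\,dK/m}$. For $\ln m\lesssim K\lesssim \epsilon m/(d+\ln(1/\epsilon))$ and fixed confidence, we prove a lower bound that matches it up to a constant whenever $d$ is bounded or $\epsilon$ is bounded away from zero.

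**Keywords:** PAC-Bayes, sample compression, abstention, majority votes, lower bounds, leave-one-out error

## 1. Introduction

The PAC-Bayes approach (McAllester, 1999) bounds the risk of a stochastic classifier in terms of its empirical risk and of the divergence between a posterior and a prior. Laviolette and Marchand (2007) carried it over to classifiers reconstructed from training examples. In their theorem, reconstructing each classifier from $d$ of the $m$ examples merely reduces the sample size to $m-d$. They also treated voters that may abstain, with rule-based systems in mind, and bounded the risk of the majority vote by $2e+a$. Here $e$ and $a$ are the probabilities that a random voter errs and abstains.

In an ensemble of specialized rules, however, $a$ is close to one. The bound is then vacuous even when the few rules that answer are always right. The vote depends only on the *proportion* of wrong answers among the answers given, and one would like a guarantee in terms of that proportion.

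In this paper, we show how far the theory can be pushed in this direction. No such guarantee holds for all posteriors. It does hold when the learner selects only a message shared by the whole ensemble, such as a metric, a kernel or a set of rule templates. But the compression size must then *divide* the sample size. We prove this with two lower bounds and a PAC-Bayes theorem that matches them up to logarithmic factors, and up to constants in the cases named in the abstract. We also show that the usual variance term, proportional to the risk $\epsilon$, must become $\epsilon\ln(1/\epsilon)$, already for $d=1$.

Later bounds for majority votes use moments of the vote (Germain et al., 2015; Masegosa et al., 2020) or its margins (Biggs et al., 2022). These quantities are measured against the total weight of the ensemble, so the bounds degrade as $a$ approaches one. Bounds based on uniform stability (Foster et al., 2019; Bousquet et al., 2020) do not help, since one example can change every prediction of our ensembles. Bounds for stable compression schemes (Hanneke and Kontorovich, 2021) need one small compression set for the whole classifier, whereas our ensembles use all the examples.

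The closest results concern nearest-neighbour rules, which our theorem covers. Rogers and Wagner (1978) bounded the mean squared deviation of their leave-one-out error. The exponential bounds of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) depend on the dimension of the input space. Bax et al. (2019) obtained dimension-free exponential bounds for a different estimate, built by inclusion and exclusion. Our bound is exponential, is dimension-free, concerns the leave-one-out error itself, and has a fast rate. We know of no earlier bound with these four properties.

The paper is organized as follows. Section 2 fixes the notation, and Section 3 introduces ensembles with a shared message. Section 4 contains the lower bounds, Theorems 3 and 4. Section 5 contains the PAC-Bayes theorem, Theorem 6. Section 6 applies it to majority votes and nearest-neighbour rules, and Section 7 concludes.

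## 2. Basic Definitions

An example is a pair $z=(x,y)$ with $y\in\{-1,+1\}$. The training sequence $S=\langle z_1,\dots,z_m\rangle$ is drawn from $D^m$. A vector $\mathbf i$ of increasing indices selects a compression sequence $S_{\mathbf i}$. From $S_{\mathbf i}$ and a message $\sigma$, a reconstruction function builds a voter $h$ with values in $\{-1,0,+1\}$, where $0$ means abstention. A prior has the form $P_I(\mathbf i)P_{\mathcal M(S_{\mathbf i})}(\sigma)$: its index part ignores $S$, and its message part depends on $S$ only through $S_{\mathbf i}$. All functions are assumed measurable.

Given a distribution $Q$ on voters, let $W^+(z)=Q(h(x)=y)$ and $W^-(z)=Q(h(x)=-y)$. We define

$$L(z)\stackrel{\rm def}{=}\frac{W^-(z)}{W^+(z)+W^-(z)},\qquad\text{with }0/0=1 .$$

This is the loss of the *conditional Gibbs classifier*, which draws voters from $Q$ until one answers. It is the usual way of combining specialists (Freund et al., 1997). The quantity $1-2L(z)$ is the *relative margin* of the vote.

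We charge the majority vote $B_Q$ a unit loss when it errs or abstains. Hence

$$R(B_Q)=\Pr_{z\sim D}\big(L(z)\ge 1/2\big)\le 2\mathop{\mathbf E}_{z\sim D}L(z).\tag{1}$$

As always in sample compression, a voter is not evaluated on its own compression sequence. We write $L^{(j)}$ for the ratio computed from the voters with $j\notin\mathbf i$, and we call $L^{(j)}(z_j)$ the *empirical loss* on $z_j$.

We will use the change-of-measure inequality $\mathbf E_\rho f\le \mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^f$. We also set

$$\varphi(t)\stackrel{\rm def}{=}t\ln(e/t)\ \text{ for }0\le t\le1,\qquad \varphi(t)\stackrel{\rm def}{=}1\ \text{ for }t>1 .$$

The function $\varphi$ is concave, nondecreasing and subadditive, with $\varphi(0)=0$.

## 3. Ensembles with a Shared Message

Some restriction on the posterior is unavoidable.

**Proposition 1** *For every $m$ and $\kappa>0$, there are a distribution $D$ and a data-independent prior $P$ with the following property. For every $S$, some posterior $Q$ has $\mathrm{KL}(Q\|P)\le\kappa$, zero empirical loss on every example, and $R(B_Q)\ge1/2$.*

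**Proof** Let $x$ be uniform on $2m$ points, with $y=+1$. Give prior mass $e^{-\kappa}$ to a voter that always abstains. Spread the rest over the $2m$ voters that answer $+1$ at a single point. Let $Q$ be the prior conditioned on the abstaining voter and the voters of the observed points. Then $B_Q$ abstains on at least half of the points. ■

We therefore let the learner choose only a shared message $\theta$, which has a data-independent prior $\pi$. For each $\theta$, the ensemble $Q_\theta$ has the form of a prior, with $|\mathbf i|\le d$. If $\pi$ is discrete and $\theta$ is written into every message, then $Q_\theta$ is a posterior in the sense of Laviolette and Marchand (2007). Its divergence from the prior $\sum_\theta\pi(\theta)Q_\theta$ is $\ln(1/\pi(\theta))$. We need only the following property of these ensembles.

**Definition 2** *A weight system of size $d\ge1$ consists of finite nonnegative functions $w^+_\theta(\mathbf i,S_{\mathbf i},z)$ and $w^-_\theta(\mathbf i,S_{\mathbf i},z)$, defined for $|\mathbf i|\le d$. They are the weights of the right and wrong answers on $z$ given by the voters built from $\mathbf i$. Summing over all $\mathbf i$ gives $W^\pm$ and $L_\theta$. Summing over $\mathbf i\not\ni j$ gives $L_\theta^{(j)}$. For a posterior $\rho$ on shared messages, we let*

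$$R(\rho)\stackrel{\rm def}{=}\mathop{\mathbf E}_{\theta\sim\rho}\mathop{\mathbf E}_{z\sim D}L_\theta(z),\qquad R_S(\rho)\stackrel{\rm def}{=}\mathop{\mathbf E}_{\theta\sim\rho}\frac1m\sum_{j=1}^mL^{(j)}_\theta(z_j).$$

We write $B_\theta$ for the majority vote of $Q_\theta$.

In our examples, the label is always $+1$, and the weights are bounded and depend on $\mathbf i$ only through $S_{\mathbf i}$. Such weights can be realized, up to a common factor, with the index prior $P_I(\mathbf i)=\frac1{d+1}\binom m{|\mathbf i|}^{-1}$ of the kind proposed by Laviolette and Marchand (2007). Take $\sigma$ uniform on $[0,1]$ and a small constant $\alpha>0$. The voter answers $+1$ if $\sigma<\alpha w^+_\theta/P_I(\mathbf i)$, answers $-1$ if $\sigma>1-\alpha w^-_\theta/P_I(\mathbf i)$, and abstains otherwise.

## 4. Lower Bounds

The first theorem concerns a single ensemble that looks perfect on the training data.

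**Theorem 3** *Let $m\ge2$, $1\le d\le m$ and $1\le K\le8m/d$. For each of the following statements, there are a weight system of size $d$, a prior $\pi$ and a distribution $D$ such that, with probability at least $3/4$, some $\theta$ with $\ln(1/\pi(\theta))\le K$ satisfies it.*

*(a) Every empirical loss is at most $m^{-2}$, and $R(B_\theta)\ge dK/(32m)$.*

*(b) (Assuming $K\ge\ln(d+2)$.) Every empirical loss is zero, and $R(B_\theta)\ge dK/(32m\ln(d+2))$.*

A bound of order $K/(m-d)$ is thus impossible for the vote. For $d=\sqrt m$, for instance, $O(\sqrt m)$ nats already allow a constant risk. In part (b), no voter errs on any training example outside its compression sequence.

The second theorem gives the dependence on the risk level.

**Theorem 4** *Let $d\ge1$, $0<\epsilon\le1/2$ and $d_\epsilon=d+\ln(1/\epsilon)$. Suppose that $20000\le K\le\epsilon m/(16d_\epsilon)$. Then there are a weight system of size $d$, a prior $\pi$ and a distribution $D$ such that, with probability at least $3/4$, some posterior $\rho$ satisfies $\mathrm{KL}(\rho\|\pi)\le K$, $\epsilon/5\le R_S(\rho)\le R(\rho)\le\epsilon$, and*

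$$R(\rho)-R_S(\rho)\ \ge\ \frac1{34}\sqrt{\frac{\epsilon\,\big(d+\ln(1/\epsilon)\big)K}{m}} .$$

Both proofs use abstention to let the voters count examples, and the abstention rate is extremely close to one. The use of parities against leave-one-out estimates is classical (see Kearns and Ron, 1999). The case $d=1$ of Theorem 4 is modelled on the missing-mass problem (McAllester and Schapire, 2000).

The input space consists of $r$ *cells* $x=1,\dots,r$, each of probability $q$, and of a point $0$ carrying the remaining probability. The label is always $+1$. At the point $0$, only the empty index vector answers, and it is right. Let $N_x$ be the number of training examples in cell $x$.

The shared message is an array of bits $\theta_{x,n}$, for $0\le n\le d$. On input $x\geq1$, an index vector has weight $M^n$ if it consists of $n$ examples that all lie in cell $x$, where $M=m^3+m$. Otherwise it has weight zero. Its answer is wrong exactly when $\theta_{x,n}=1$.

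**Lemma 5** *The loss $L_\theta$ on cell $x$ is within $m^{-2}$ of $\theta_{x,\min(N_x,d)}$. The empirical loss on a training example of cell $x$ is within $m^{-2}$ of $\theta_{x,\min(N_x-1,d)}$.*

**Proof** Suppose that $N$ examples of the cell are available. The vectors of size $n$ have total weight $\binom NnM^n$. For $1\le n\le\min(N,d)$, the total at size $n-1$ is at most $m/M$ times the total at size $n$. Relative to the largest size, all smaller sizes together thus have weight at most $\sum_{i\ge1}(m/M)^i=m^{-2}$. Take $N=N_x$ and $N=N_x-1$. ■

**Proof of Theorem 3** Let $q=d/(8m)$. By Markov's inequality, $\Pr(N_x>d)\le1/8$. A second application shows that, with probability at least $3/4$, at least half of the cells have $N_x\le d$. We work on this event.

(a) Let $r=\lfloor K\rfloor$. Let $\pi$ be uniform on the $2^r$ arrays in which every row $\theta_{x,0},\dots,\theta_{x,d}$ alternates between $0$ and $1$. Choose the row with $\theta_{x,\min(N_x-1,d)}=0$ if $N_x\ge1$, and the row with $\theta_{x,0}=1$ if $N_x=0$. By Lemma 5, all empirical losses are at most $m^{-2}$. Every cell with $N_x\le d$ has $\theta_{x,N_x}=1$, so the vote errs on it. Hence $R(B_\theta)\ge rq/2\ge dK/(32m)$.

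(b) We change the weights. Let $r=\lfloor K/\ln(d+2)\rfloor$, and let $\pi$ be uniform on $\{0,\dots,d,\infty\}^r$. On input $x\ge1$, the empty vector gives weight $1$ to the right answer. In addition, every vector of exactly $\theta_x$ examples, all in cell $x$, gives weight $2$ to the wrong answer.

Choose $\theta_x=N_x$ if $N_x\le d$, and $\theta_x=\infty$ otherwise. A vector that answers wrongly on cell $x$ contains all the training examples of that cell, so all empirical losses vanish. The vote errs on every cell with $N_x\le d$. Hence $R(B_\theta)\ge rq/2$, which gives the claim. ■

**Proof of Theorem 4** We return to the weights of Lemma 5. Choose $q$ so that $N\sim\mathrm{Bin}(m,q)$ satisfies $\Pr(N<d)=\epsilon$. Put $\nu=mq$, $r=\lfloor1/q\rfloor$ and $n=r\epsilon$.

If $\nu\ge2d$, the Chernoff bound gives $\epsilon\le e^{-\nu/8}$. Thus $\nu\le8d_\epsilon$ in all cases, and so $q\le1/2$. Markov's inequality gives $\nu\ge d/2$. The inequality $\epsilon\ge(1-q)^m\ge e^{-2\nu}$ gives $\nu\ge\frac12\ln(1/\epsilon)$. Consequently,

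$$d_\epsilon/4\le\nu\le8d_\epsilon,\qquad \epsilon/2\le qn\le\epsilon,\qquad n\ge K .$$

Consider

$$A=\sum_xI(N_x<d),\qquad A'=\sum_xN_x\,I(N_x\le d).$$

We have $\mathbf EA=n$ and $\mathbf EA'=r\nu\epsilon'$, where $\epsilon'=\Pr(\mathrm{Bin}(m-1,q)<d)$. Since $\epsilon\le\epsilon'\le\epsilon/(1-q)\le\epsilon(1+2q)$, it follows that $|\mathbf EA'/m-qn|\le q$.

Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). Hence $\mathrm{Var}\sum_xf(N_x)\le r\,\mathbf Ef(N)^2$ for every nonincreasing $f$. In particular, $\mathrm{Var}A\le n$.

Next, $N\,I(N\le d)$ is the difference of the nonincreasing functions $d\,I(N\le d)$ and $\max(d-N,0)$. Because $d\Pr(N=d)\le\nu\epsilon'\le2\nu\epsilon$, each of them has second moment at most

$$d^2\Pr(N\le d)\le d^2\epsilon+2d\nu\epsilon\le8\nu^2\epsilon .$$

So $A'/m$ has standard deviation at most $6q\sqrt n$. By Chebyshev's inequality, with probability at least $7/9$,

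$$|A-n|\le3\sqrt n,\qquad|A'/m-qn|\le19q\sqrt n.\tag{2}$$

Under $\pi$, let $\theta_{x,d}=0$ for all $x$, and let the other bits be independent and fair. Put $\xi=\sqrt{K/(2n)}$. The posterior $\rho$ differs from $\pi$ only in that $\theta_{x,N_x}=1$ with probability $(1+\xi)/2$ for every cell with $N_x<d$. Then $\mathrm{KL}(\rho\|\pi)\le A\xi^2\le K$.

The modified bits do not appear in the empirical part of Lemma 5. Up to errors of $m^{-2}$, we therefore have

$$R(\rho)=\frac{1+\xi}2\,qA,\qquad R_S(\rho)=\frac{A'}{2m}.$$

By Equation 2 and $n\ge K\ge20000$, we get $R_S(\rho)\ge\epsilon/5$, $R(\rho)\le\epsilon$, and

$$R(\rho)-R_S(\rho)\ge\frac{\xi qn}4-11q\sqrt n-2m^{-2}\ge q\sqrt n\left(\sqrt{K/32}-12\right)\ge\frac{q\sqrt{nK}}{12}.$$

Finally, $q^2n\ge q\epsilon/2\ge\epsilon d_\epsilon/(8m)$. ■

## 5. A PAC-Bayes Theorem Valid at Every Abstention Rate

We now show that no weight system is much worse than these examples.

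**Theorem 6** *Fix a weight system of size $d$, a prior $\pi$, a distribution $D$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, every posterior $\rho$ satisfies*

$$|R(\rho)-R_S(\rho)|\le21\sqrt{\varphi\!\left(\frac{R(\rho)+R_S(\rho)}2\right)s}+90s,$$

*where*

$$s\stackrel{\rm def}{=}\frac dm\left[\mathrm{KL}(\rho\|\pi)+\ln\frac{2(m+1)^2}\delta\right].$$

Two simpler forms follow:

$$|R(\rho)-R_S(\rho)|\le111\sqrt s,\qquad R(\rho)\le2R_S(\rho)+250\,\varphi(s).\tag{3}$$

Both are trivial for $s>1$. For $s\le1$, the first follows from $\varphi\le1$. For the second, the tangent to $\varphi$ at $s$ gives $\varphi(t)\le s+t\ln(1/s)$, whence $21\sqrt{\varphi(t)s}\le21s+\frac23t+166s\ln(1/s)$.

Let us compare this with Section 4 when $K\ge\ln(2(m+1)^2/\delta)$. In the range of Theorem 4, the upper and lower bounds differ by a factor $O\big(\sqrt{\min\{d,\ln(e/\epsilon)\}}\big)$. They agree up to a constant for bounded $d$, at every risk level. They also agree for every $d$ at a fixed risk level. By Equation 1, the second form in Equation 3 matches Theorem 3(a) up to a factor $O(\ln(e/s))$.

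We devote the remainder of this section to the proof. A ghost sample will turn the losses into Boolean decision lists. The difficulty is that each example is both a test point and a training point for other tests. We will hide a fraction of about $1/d$ of the examples, uncover the few on which many errors depend, and reveal the rest in random order.

### 5.1 Decision Lists

A *decision list of width $d$* on $\eta\in\{-1,+1\}^m$ is a finite sequence of terms, each carrying an output in $\{0,1\}$. A term is a conjunction of at most $d$ literals, and the last term is empty. The value of the list is the output of the first satisfied term.

Fix $2m$ such lists $u_a$, indexed by $a=(j,b)\in\{1,\dots,m\}\times\{-1,+1\}$. Assume that $u_{(j,b)}$ does not mention $\eta_j$. Let

$$\Delta_j=\eta_j\big(u_{(j,+1)}-u_{(j,-1)}\big),\qquad\Delta=\sum_j\Delta_j,\qquad U=\sum_au_a .$$

Let $\beta=1/(16d+1)$. The random set $H$ contains each index independently with probability $\beta$. Initially, the variables in $H$ are unknown and the others are known.

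To *evaluate* a list, take its first term that the known variables do not falsify. If this term has no unknown variable, return its output. Otherwise read *all* its unknown variables, which become known, and repeat. Each such reading is a *stage*.

Given *probes* $a_1,\dots,a_k$, we evaluate $u_{a_1},\dots,u_{a_k}$ in turn. We denote by

- $H_k$ the set of variables still unknown;
- $T_k=|H\setminus H_k|$ the number of variables read;
- $A_k(a)\subseteq H_k$ the set that would be read if $u_a$ were evaluated next.

The first lemma is a form of the switching lemma of Håstad (1986) for several formulas (Håstad, 2014). We prove it with the encoding argument of Razborov (1995).

**Lemma 7** *For fixed probes and uniform $\eta$, we have $\mathbf E_{\eta,H}\,e^{T_k}\le2^k$.*

**Proof** Let $v$ be the restriction of $\eta$ to the complement of $H$, and let $p(v)$ be its probability. A run is determined by $v$ and the values read. Its *transcript* lists the stages of each probe. For each stage, it gives the positions within the term of the variables read, and their values. Let $v^*$ extend $v$ by giving each variable read the value required by the term of its stage.

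The transcript and $v^*$ determine the run. Indeed, $v^*$ satisfies the term of the first stage and falsifies all earlier terms of that list. This identifies the term, and the transcript then identifies the variables read. Replace their values in $v^*$ by the true ones. The same reasoning now identifies the second stage, and so on. At the end, we recover $v$ by erasing all these variables.

The run has probability

$$p(v)2^{-T_k}=p(v^*)\Big(\frac\beta{1-\beta}\Big)^{T_k}=p(v^*)(16d)^{-T_k}.$$

Summing over $v^*$ bounds $\mathbf Ee^{T_k}$ by the sum of $(e/(16d))^{T_k}$ over all transcripts. The possible descriptions of one stage contribute

$$\sum_{i=1}^d\binom di\Big(\frac{2e}{16d}\Big)^i\le e^{e/8}-1<\frac12 .$$

Each probe thus contributes at most $\sum_{i\ge0}2^{-i}=2$. ■

The second lemma uses the random-order idea of Paturi et al. (1999). Define

$$\Sigma_k=\sum_{j\in H_k}\Delta_j,\qquad V_k=\sum_{a=(j,b):\,j\in H_k}\big(|A_k(a)|+1\big)u_a .$$

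**Lemma 8** *For fixed $H$, fixed probes, $\lambda\in\mathbb R$ and uniform $\eta$, we have $\mathbf E_\eta\exp\big(\lambda\Sigma_k-\lambda^2V_k/2\big)\le1$.*

**Proof** Given everything known after probing, the variables of $H_k$ are independent and uniform. Reveal them in a uniformly random order. For $a=(j,b)$ with $j\in H_k$, set $g_a=(|A_k(a)|+1)u_a$ if all of $A_k(a)$ precedes $j$. Otherwise set $g_a=0$.

The value $g_a$ is known before $\eta_j$ is revealed. To compute it, run the evaluation of $u_a$, and return $0$ if it asks for a variable that does not precede $j$.

Let $G_j=g_{(j,+1)}-g_{(j,-1)}$. Applying $\cosh t\le e^{t^2/2}$ at each step gives

$$\mathbf E\exp\sum_{j\in H_k}\big(\lambda\eta_jG_j-\lambda^2G_j^2/2\big)\le1 .$$

Since $j\notin A_k(a)$, the index $j$ follows all of $A_k(a)$ with probability $1/(|A_k(a)|+1)$. So, on average over the order, $g_a$ equals $u_a$ and $g_a^2$ equals $(|A_k(a)|+1)u_a$. Moreover, $G_j^2\le g_{(j,+1)}^2+g_{(j,-1)}^2$. Jensen's inequality over the order completes the proof. ■

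To make $V_k$ small, we draw the probes among the lists that output $1$, and stop when one more probe would read little. This stopping argument resembles the pinning lemma of Montanari (2008).

**Lemma 9** *There is a function $Z(\eta)\ge1$ with $\mathbf E_\eta e^Z\le2(m+1)^2$ such that, for every $\eta$,*

$$\frac{|\Delta|}m\le21\sqrt{\varphi\Big(\frac U{2m}\Big)\frac{dZ}m}+68\,\frac{dZ}m .$$

**Proof** Let $\mathbf E_0$ denote the expectation, at fixed $\eta$, over $H$ and over independent probes uniform among the $2m$ lists. Define $Z$ by

$$e^Z=e+\sum_{k=1}^m2^{-k}\,\mathbf E_0e^{T_k}+\sum_{k=0}^{m-1}\ \sum_{\lambda\in\{\pm1,\pm1/2,\dots,\pm1/m\}}\mathbf E_0\,e^{\lambda\Sigma_k-\lambda^2V_k/2}.$$

By Lemmas 7 and 8, $\mathbf E_\eta e^Z\le e+m+2m^2\le2(m+1)^2$.

Fix $\eta$. The claim is trivial if $U=0$ or $Z>m$, so assume neither holds. Put $\ell=\ln(2em/U)\ge1$. Let $\mathbf E_1$ be defined as $\mathbf E_0$, except that the probes are uniform among the $U$ lists with $u_a(\eta)=1$. For $k$ probes, the divergence between the two laws is $k(\ell-1)$. Changing measure gives

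$$\mathbf E_1T_k\le Z+k\ell\qquad(0\le k\le m),\tag{4}$$

and, for $k<m$ and each $\lambda$ in the sum,

$$\lambda\,\mathbf E_1\Sigma_k\le\frac{\lambda^2}2\,\mathbf E_1V_k+Z+k\ell.\tag{5}$$

Let $t=\lceil Z/\ell\rceil\le m$. Equation 4 gives $\mathbf E_1T_t\le2t\ell$. Hence some $k<t$ satisfies $\mathbf E_1(T_{k+1}-T_k)\le2\ell$, that is,

$$\sum_au_a\,\mathbf E_1|A_k(a)|\le2\ell U.\tag{6}$$

For this $k$, we have $k\ell\le Z$, and so $\mathbf E_1T_k\le2Z$.

We next claim that, for $a=(j,b)$,

$$\mathbf E_1\big[I(j\in H_k)\,|A_k(a)|\big]\le\beta\,\mathbf E_1|A_k(a)|.\tag{7}$$

Fix the probes and $H\setminus\{j\}$, and compare the runs with $j\in H$ and with $j\notin H$. Suppose that the first run does not read $j$. Then none of the terms it selects contains $j$, because all unknown variables of a selected term are read. By induction, the second run selects the same terms. Since $u_a$ does not mention $j$, the set $A_k(a)$ is also the same in both runs. Thus, when $j\in H$, the quantity $I(j\in H_k)|A_k(a)|$ is at most the value of $|A_k(a)|$ in either run. When $j\notin H$, it is zero. This proves Equation 7.

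Equations 6 and 7 give $\mathbf E_1V_k\le\beta U(1+2\ell)\le3\beta U\ell$. Since $|\Delta_j|\le1$ and $\mathbf E_1\sum_{j\in H}\Delta_j=\beta\Delta$, we also have

$$|\mathbf E_1\Sigma_k-\beta\Delta|\le\mathbf E_1T_k\le2Z .$$

Apply Equation 5 with $\lambda=\pm1/n$, where $n=\lceil\sqrt{\beta U\ell/Z}\,\rceil\le m$. We obtain

$$\beta|\Delta|\le2Z+\frac{3\beta U\ell}{2n}+2nZ\le4Z+\frac72\sqrt{\beta U\ell Z}.$$

The lemma follows from $1/\beta\le17d$ and $U\ell=2m\,\varphi(U/(2m))$. ■

### 5.2 Proof of Theorem 6

We first express the loss as the outcome of a race. Give each pair $(\mathbf i,\pm)$ of positive weight the key $\gamma_{\mathbf i,\pm}/w^\pm_\theta(\mathbf i,S_{\mathbf i},z)$, where the $\gamma_{\mathbf i,\pm}$ are independent standard exponential variables. Each pair has the smallest key with probability proportional to its weight. Thus $L_\theta(z)$ is the probability that the winner is a "$-$" pair or that there is no winner.

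Removing the vectors that contain $j$ changes the outcome only if the winner contains $j$. Therefore the quantity

$$R'(\rho)\stackrel{\rm def}{=}\mathop{\mathbf E}_{\theta\sim\rho}\frac1m\sum_j\mathop{\mathbf E}_{z\sim D}L^{(j)}_\theta(z)$$

satisfies $|R'(\rho)-R(\rho)|\le d/m\le s$.

Now draw $2m$ independent examples $z_{(j,b)}$ and a uniform $\eta$. The training sequence consists of the examples $z_{(j,\eta_j)}$, and the others form a ghost sample (as in Steinke and Zakynthinou, 2020).

For each $\theta$ and $a=(j,b)$, we build a list $u_a$, using fresh exponential variables. Consider every $\mathbf i\not\ni j$, every assignment $\alpha\in\{-1,+1\}^{\mathbf i}$ and every sign for which

$$w=w^\pm_\theta\big(\mathbf i,(z_{(i,\alpha_i)})_{i\in\mathbf i},z_a\big)>0 .$$

Create the term "$\eta_{\mathbf i}=\alpha$" with key $\gamma_{\mathbf i,\pm}/w$. Its output is $1$ for the sign "$-$" and $0$ for the sign "$+$". Sort the terms by key, and append the empty term with output $1$.

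This list has width $d$, is built without reference to $\eta$, and does not mention $\eta_j$. Averaged over the exponential variables, $u_a(\eta)$ equals $L_\theta^{(j)}(z_a)$. Averaging over $\theta\sim\rho$ and over all the auxiliary randomness given $S$, we get

$$\mathbf E\frac\Delta m=R_S(\rho)-R'(\rho),\qquad\mathbf E\frac U{2m}=\frac{R_S(\rho)+R'(\rho)}2 .$$

Let $\overline Z(S,\theta)$ be the conditional expectation, given $S$, of the function $Z$ of Lemma 9. Jensen's inequality gives $\mathbf E_S\mathbf E_\pi e^{\overline Z}\le2(m+1)^2$. By Markov's inequality and a change of measure, with probability at least $1-\delta$, every $\rho$ satisfies $\frac dm\mathbf E_\rho\overline Z\le s$.

The function $(t,t')\mapsto\sqrt{\varphi(t)t'}$ is jointly concave. Averaging Lemma 9 therefore gives

$$|R_S(\rho)-R'(\rho)|\le21\sqrt{\varphi\!\left(\frac{R_S(\rho)+R'(\rho)}2\right)s}+68s .$$

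It remains to replace $R'$ by $R$. On the left, this costs at most $s$. On the right, it costs at most $21s$, because $\varphi$ is subadditive and $\varphi(d/(2m))\le s$. ■

## 6. Majority Votes and Nearest-Neighbour Rules

Equations 1 and 3 give a counterpart of the $2e+a$ rule that does not involve the abstention rate:

$$\mathop{\mathbf E}_{\theta\sim\rho}R(B_\theta)\le4R_S(\rho)+500\,\varphi(s).$$

When the relative margins are large, we can instead count the examples on which they are small. Let $R_S^\mu(\theta)$ be the fraction of indices $j$ with $1-2L^{(j)}_\theta(z_j)<\mu$.

**Corollary 10** *In the setting of Theorem 6, fix $\mu\in(0,1]$ and an integer $N\ge1$. With probability at least $1-\delta$, every $\rho$ satisfies*

$$\mathop{\mathbf E}_{\theta\sim\rho}R(B_\theta)\le\mathop{\mathbf E}_{\theta\sim\rho}R^\mu_S(\theta)+2e^{-N\mu^2/8}+111\sqrt{Ns}.$$

**Proof** Form a weight system of size $Nd$ from the $N$-tuples of pairs $(\mathbf i,\pm)$. A tuple has the product of the weights and the union of the index vectors. It counts as wrong if at least $(1/2-\mu/4)N$ of its signs are "$-$".

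If the original loss is $L$, the new loss is $\Pr\big(\mathrm{Bin}(N,L)\ge(1/2-\mu/4)N\big)$. The same holds for the empirical losses. By Hoeffding's inequality, this probability is at least $1-e^{-N\mu^2/8}$ when $L\ge1/2$. It is at most $e^{-N\mu^2/8}$ when $L\le(1-\mu)/2$. Apply Equation 3. ■

For a first application, take $d=1$ and any nonnegative kernel $k_\theta$. Example $i$ votes for $y_i$ with weight $k_\theta(x,x_i)$. When $k_\theta(x,x')=\exp(-\|\theta x-\theta x'\|^2)$, the quantity $1-R_S$ is the objective of neighbourhood components analysis (Goldberger et al., 2004). Theorem 6 certifies this objective without any assumption on the kernel or on the input space.

For a second application, note that the proof of Theorem 6 uses the weights only to rank the terms. It therefore applies unchanged when the keys and outputs are deterministic functions of $(\theta,\mathbf i,S_{\mathbf i},z)$, with ties broken by a fixed order on index vectors. Rank the vectors of size $d<m$ by their total distance to $x$, and let each answer with the majority label of its examples. This is the $d$-nearest-neighbour rule. Theorem 6 thus bounds its risk by its leave-one-out error in any space, and the distance may be selected through $\theta$.

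Our lower bounds concern weight systems in general. They do not assert optimality for these two particular rules.

## 7. Conclusion

We have examined whether PAC-Bayes guarantees for votes of abstaining sample-compressed classifiers can be freed from the abstention rate. They cannot for arbitrary posteriors. They can when the learner selects a shared message, and the effective sample size is then $m/d$. Our examples show that this loss cannot be avoided. They also show that the factor $\ln(1/\epsilon)$ in the variance term is necessary even when each voter uses a single example.

Two questions remain. When both $d$ and $1/\epsilon$ are large, the variance term lies between $\epsilon(d+\ln(1/\epsilon))$ and $\epsilon d\ln(e/\epsilon)$, and we have not determined its exact order. Also, Theorem 6 does not cover ensembles whose rules are individually filtered on the whole training sequence, such as reduced Coulomb energy networks. By Proposition 1, a guarantee for them at every abstention rate must use more than the divergence of the posterior.
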